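# Short proofs of two applications of Ricceri's minimax theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove both main results of B. Ricceri's *Miscellaneous applications of certain minimax theorems II* without quoting any minimax theorem. The first is a minimax equality for a non-constant, continuous, concave functional composed with small Lipschitzian perturbations of a continuous linear surjection between Banach spaces. Its connectedness hypothesis is needed only when the parameter interval is the whole of $[-1,1]$. The second provides two global minima for a suitable perturbation of a coercive integral functional which is convex in the gradient and is not quasi-convex on the constants.

**Keywords:** minimax equality; affine majorant; connectedness; multiple global minima; integral functional.

**Mathematics Subject Classification (2020):** 49J35; 49J45; 49K35; 90C47.

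## 1. Statements of the results

In [8], Ricceri derived two theorems from his general minimax theory. The purpose of this note is to reach both by short direct arguments. We keep his numbering. Each statement below contains the corresponding one in [8].

Following [8], we call a real function on a topological space *inf-connected* when all its strict sub-level sets are connected.

**THEOREM 1.1.** - *Let $\Phi:X\to Y$ be a continuous linear surjection between real Banach spaces, and let $\Psi:X\to Y$ be Lipschitzian with constant $L>0$. Let $\varphi:Y\to\mathbf R$ be continuous, concave and non-constant, let $-1\le a\le b\le1$, and let $\gamma:[a,b]\to\mathbf R$ be continuous. If $[a,b]=[-1,1]$, suppose also that $\varphi$ is inf-connected and that $\gamma$ is concave. Put*
$$\alpha_\Phi=\sup_{\|y\|\le1}\operatorname{dist}(0,\Phi^{-1}(y)),\qquad T_\lambda=\Phi+\frac{\lambda}{\alpha_\Phi L}\Psi,\qquad f(x,\lambda)=\varphi(T_\lambda(x))+\gamma(\lambda).$$

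*Then*
$$\inf_{x\in X}\sup_{\lambda\in[a,b]}f(x,\lambda)=\max\Big\{\inf_{x\in X}f(x,a),\ \inf_{x\in X}f(x,b)\Big\}.$$

Here $0<\alpha_\Phi<+\infty$, because $Y\ne\{0\}$ and $\Phi$ is open. In [8], the two additional hypotheses are imposed for every interval $[a,b]$.

For the second result, fix $p>1$ and a bounded domain $\Omega\subset\mathbf R^n$ whose boundary is smooth. By a *normal integrand* we mean a real function of $(x,\xi,\eta)\in\Omega\times\mathbf R\times\mathbf R^n$ which is measurable for the product of the Lebesgue $\sigma$-algebra in $x$ and the Borel one in $(\xi,\eta)$, and is lower semicontinuous in $(\xi,\eta)$ for a.e. $x$. A function on $\mathbf R$ is *quasi-convex* when all its strict sub-level sets are convex.

**THEOREM 1.2.** - *Let $\varphi$ be a normal integrand, convex in $\eta$ for each $(x,\xi)$, and let $\psi:\mathbf R\to\mathbf R$ be continuous and strictly monotone. Suppose that:*

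*(i) for some $c,d>0$, the inequality $\varphi(x,\xi,\eta)\ge c|\eta|^p-d$ holds everywhere, and*
$$\lim_{|\xi|\to+\infty}\frac{\inf_{(x,\eta)\in\Omega\times\mathbf R^n}\varphi(x,\xi,\eta)}{|\psi(\xi)|+1}=+\infty\,;$$

*(ii) $\varphi(\cdot,\xi,0)\in L^1(\Omega)$ for all $\xi\in\mathbf R$, and $\xi\mapsto\int_\Omega\varphi(x,\xi,0)\,dx$ fails to be quasi-convex.*

*Let $V\subseteq W^{1,p}(\Omega)$ be sequentially weakly closed and contain the constants, and let $Y\subseteq L^\infty(\Omega)$ be convex and weakly-star dense.*

*Then, for some $\alpha\in Y$, the functional*
$$J_\alpha(u)=\int_\Omega\big(\varphi(x,u(x),\nabla u(x))+\alpha(x)\psi(u(x))\big)\,dx$$
*has a finite infimum over $V$, attained at two distinct points at least.*

Both choices of $Y$ made in [8] are covered. A norm dense set is weakly-star dense, and so is $C_0^\infty(\Omega)$, being a linear subspace whose annihilator in $L^1(\Omega)$ is $\{0\}$.

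In [8], $\psi$ is also required to have subcritical growth when $n\ge p$. Under that requirement, the Sobolev embedding theorem gives $\psi\circ u\in L^1(\Omega)$ for all $u\in W^{1,p}(\Omega)$. So $J_\alpha$ splits into two integrals and is exactly the functional considered there.

The proof of Theorem 1.1 in [8] combines a topological minimax theorem, a connectedness result for lower semicontinuous multifunctions, and the theorem that the fibres of $T_\lambda$, for $|\lambda|<1$, are absolute retracts which vary in a Lipschitzian way. We need only the Hahn-Banach and open mapping theorems. One translation controls a whole interval of parameters at once, and after that the only fibres involved are those of the linear map $\Phi$.

The proof of Theorem 1.2 in [8] rests on Theorem 1.2 of [7], which is obtained from the one-parameter theorem of [6] by induction on the dimension of a simplex. The later variants in [9], where weakly-star dense sets already appear, also rest on [7]. We replace that chain by a single maximization over a polytope. The origins of the individual steps are recorded in Remarks 2.1, 3.1 and 4.1.

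## 2. Tools for the proofs

Besides textbook facts on Banach and Sobolev spaces, we quote only the classical semicontinuity theorem of the direct method. It is needed in [8] too.

**THEOREM 2.A** ([3]; see also [1], Theorem 5.8). - *Let $g$ be a normal integrand, bounded below and convex in $\eta$. If $u_k\to u$ strongly in $L^1(\Omega)$ and $z_k\to z$ weakly in $L^1(\Omega,\mathbf R^n)$, then*
$$\int_\Omega g(x,u(x),z(x))\,dx\le\liminf_{k\to\infty}\int_\Omega g(x,u_k(x),z_k(x))\,dx.$$

Our first proposition is the key to Theorem 1.1. It uses neither the inf-connectedness of $\varphi$ nor the concavity of $\gamma$.

**PROPOSITION 2.1.** - *In the setting of Theorem 1.1, let $I\subseteq[a,b]$ be a compact interval and let $\mu\in I$ satisfy $I\setminus\{\mu\}\subseteq\,]-1,1[$. Suppose that $f(x_0,\mu)<r$ for some $x_0\in X$ and $r\in\mathbf R$.*

*Then there is $x\in X$ such that $f(x,\lambda)<r$ for all $\lambda\in I$.*

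PROOF. By the Hahn-Banach theorem, $\varphi$ is the pointwise infimum of its continuous affine majorants. At least one of them is non-constant, since $\varphi$ is. The constant majorants can be discarded, each being a pointwise limit of its proper convex combinations with a non-constant one. Hence there are $\ell\in Y^*\setminus\{0\}$ and $k\in\mathbf R$ such that $\varphi\le\ell+k$ and the continuous function
$$w(\lambda)=\ell(T_\lambda(x_0))+k+\gamma(\lambda)$$
satisfies $w(\mu)<r$.

The compact set $\{\lambda\in I:w(\lambda)\ge r\}$ therefore lies in $]-1,1[$. So, for $s>0$ large enough,
$$\epsilon:=r-\max_{\lambda\in I}\big(w(\lambda)-s\|\ell\|(1-|\lambda|)\big)>0.$$
Choose $y\in Y$ with $\|y\|<s$ and $\ell(y)<-s\|\ell\|+\epsilon$. By the definition of $\alpha_\Phi$, there is $v\in X$ with $\Phi(v)=y$ and $\|v\|\le\alpha_\Phi s$. For each $\lambda\in I$, the Lipschitz condition gives
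$$\|T_\lambda(x_0+v)-T_\lambda(x_0)-y\|\le|\lambda|s,$$
whence
$$f(x_0+v,\lambda)\le w(\lambda)+\ell(y)+|\lambda|s\|\ell\|<w(\lambda)-s\|\ell\|(1-|\lambda|)+\epsilon\le r.\qquad\triangle$$

The next two propositions serve for Theorem 1.2. One supplies compactness, the other multiplicity.

**PROPOSITION 2.2.** - *In the setting of Theorem 1.2, let $\alpha\in L^\infty(\Omega)$. Then:*

*(a) $J_\alpha$ takes its values in $]-\infty,+\infty]$ and is finite exactly where $J_0$ is; at such points $u$, one has $\psi\circ u\in L^1(\Omega)$;*

*(b) for each $s\in\mathbf R$, the set $K=\{u\in V:J_\alpha(u)\le s\}$ is compact in $L^p(\Omega)$.*

PROOF. Take a bounded representative of $\alpha$ and a number $M>\sup|\alpha|$. There is a constant $C$ such that $M|\psi|\le\frac12\varphi+C$ everywhere. For large $|\xi|$ this follows from the limit in (i), and for the remaining $\xi$ from the continuity of $\psi$ and from $\varphi\ge-d$. Consequently,
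$$\tfrac12\varphi-C\le\varphi+\alpha\psi\le\tfrac32\varphi+C.$$
These inequalities prove (a). They also show that $J_0$ is bounded on $K$ and that Theorem 2.A applies to $g=\varphi+\alpha\psi$.

By (i), $\|\nabla u\|_{L^p}$ is bounded on $K$. By the Poincaré-Wirtinger inequality, so is $\|u-\bar u\|_{L^p}$, where $\bar u$ is the mean value of $u$. Hence there is $N$ such that, for all $u\in K$, the function
$$\big(\varphi(x,u(x),\nabla u(x))+d\big)+|u(x)-\bar u|^p$$
has mean value less than $N$. Its two terms are non-negative, so both are less than $N$ at some point $x$. By the limit in (i), the first bound forces $|u(x)|\le R$, with $R$ independent of $u$. The second then gives $|\bar u|\le R+N^{1/p}$. Thus $K$ is bounded in $W^{1,p}(\Omega)$.

By reflexivity and the Rellich-Kondrachov theorem, each sequence in $K$ has a subsequence converging weakly in $W^{1,p}(\Omega)$ and strongly in $L^p(\Omega)$. The limit lies in $V$ by assumption, and in $K$ by Theorem 2.A. $\triangle$

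**PROPOSITION 2.3.** - *Let $X$ be a metric space and $Y$ a non-empty convex set in a real vector space. Let $J_\beta:X\to\mathbf R$, $\beta\in Y$, be functions which depend affinely on $\beta$ and whose sub-level sets $\{J_\beta\le s\}$ are all compact. Suppose that, for some $r\in\mathbf R$, the sets*
$$K_\beta=\{u\in X:J_\beta(u)\le r\},\qquad\beta\in Y,$$
*are non-empty and have no common point.*

*Then, for some $\alpha\in Y$, the function $J_\alpha$ has at least two global minima.*

PROOF. Each $J_\beta$ is lower semicontinuous and attains its minimum $m(\beta)\le r$. By compactness, there is a finite set $F\subseteq Y$ with $\bigcap_{\beta\in F}K_\beta=\emptyset$. Being an infimum of affine functions, $m$ is upper semicontinuous on the polytope $\operatorname{conv}(F)$, with its Euclidean topology. Let $\alpha$ maximize $m$ over this polytope.

Fix $\beta\in F$. For $0<t<1$, let $u_t$ be a global minimum of $J_{(1-t)\alpha+t\beta}$. By the choice of $\alpha$,
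$$(1-t)J_\alpha(u_t)+tJ_\beta(u_t)\le m(\alpha).\tag{2.1}$$
Since $J_\alpha(u_t)\ge m(\alpha)$, it follows that $J_\beta(u_t)\le m(\alpha)\le r$. So $u_t\in K_\beta$, and (2.1) yields
$$(1-t)\min_{K_\beta}J_\alpha+t\,m(\beta)\le m(\alpha).$$
Letting $t\to0^+$, we see that $K_\beta$ contains a global minimum of $J_\alpha$. This holds for every $\beta\in F$, and no point belongs to all these sets. Hence the global minimum of $J_\alpha$ is not unique. $\triangle$

REMARK 2.1. - The statement of Proposition 2.3 is not new: it is essentially the affine case of [7], Theorem 1.2. For finite-dimensional $Y$, see also Mosconi [5], who works with the superdifferential of the marginal function $m$. The device of comparing a maximum point $\alpha$ of $m$ with $(1-t)\alpha+t\beta$ is borrowed from the classical proof of the saddle point theorem in the strictly convex case (see [2], Chapter VI, Section 2). As the argument above shows, it requires no convexity in $u$.

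## 3. Proof of Theorem 1.1

The inequality $\ge$ is obvious. For the opposite one, fix a real number $r$ greater than both $\inf_Xf(\cdot,a)$ and $\inf_Xf(\cdot,b)$. It suffices to find $x\in X$ such that $f(x,\cdot)<r$ throughout $[a,b]$.

If $[a,b]\ne[-1,1]$, Proposition 2.1 gives such a point at once. Take $I=[a,b]$, with $\mu=a$ if $b<1$ and $\mu=b$ otherwise.

Now let $[a,b]=[-1,1]$, and put
$$A=\Big\{x\in X:\max_{\lambda\in[-1,0]}f(x,\lambda)<r\Big\},\qquad B=\Big\{x\in X:\max_{\lambda\in[0,1]}f(x,\lambda)<r\Big\}.$$
These sets are open, because $f$ is continuous and the intervals are compact. They are non-empty by Proposition 2.1, applied with $\mu=-1$ and $\mu=1$ respectively. If $x$ belongs to neither, the concave function $f(x,\cdot)$ is at least $r$ at a point of $[-1,0]$ and at a point of $[0,1]$, hence also at $0$. Since $T_0=\Phi$, we obtain
$$A\cup B=\{x\in X:f(x,0)<r\}=\Phi^{-1}(U),\qquad U=\{y\in Y:\varphi(y)<r-\gamma(0)\}.$$

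As $\Phi$ is open and onto, the connected set $U$ is the union of the non-empty open sets $\Phi(A)$ and $\Phi(B)$. So these share a point $y$. The fibre $\Phi^{-1}(y)$ is convex, hence connected. It is covered by the open sets $A$ and $B$ and meets both. Therefore $A\cap B\ne\emptyset$, and any point of $A\cap B$ has the required property. $\triangle$

REMARK 3.1. - Covering a connected sub-level set by two sets is a familiar step in minimax theory (see, for instance, [4]). The role of Proposition 2.1 is to let us take this step only at $\lambda=0$, where the operator is linear.

REMARK 3.2. - When $[a,b]=[-1,1]$, inf-connectedness cannot be omitted, as the example in Remark 3.1 of [8] shows. For $X=Y=\mathbf R$ and $f(x,\lambda)=-\big|x+\lambda|x|\big|$, the two sides of the equality in Theorem 1.1 are $0$ and $-\infty$.

## 4. Proof of Theorem 1.2

We identify real numbers with constant functions. By (ii), there are $\xi_1<\xi_2<\xi_3$ such that
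$$r:=\max\{J_0(\xi_1),J_0(\xi_3)\}<J_0(\xi_2).$$
Subtracting $\psi(\xi_2)$ from $\psi$ preserves the hypotheses and changes each $J_\alpha$ by a finite constant. So we may assume that $\psi(\xi_2)=0$. By strict monotonicity, $\psi$ vanishes nowhere else, and $\psi(\xi_1)\psi(\xi_3)<0$.

Endow $X=\{u\in V:J_0(u)<+\infty\}$, which contains the constants, with the distance of $L^p(\Omega)$. By Proposition 2.2, each $J_\beta$ has compact sub-level sets, equals $+\infty$ on $V\setminus X$, and is given on $X$ by
$$J_\beta(u)=J_0(u)+\int_\Omega\beta(x)\psi(u(x))\,dx,$$
which is finite and affine in $\beta$. It remains to check the two conditions of Proposition 2.3 on the sets $K_\beta=\{u\in X:J_\beta(u)\le r\}$, $\beta\in Y$.

*Each $K_\beta$ is non-empty.* One of the numbers $\psi(\xi_1)\int_\Omega\beta\,dx$ and $\psi(\xi_3)\int_\Omega\beta\,dx$ is non-positive, so $K_\beta$ contains $\xi_1$ or $\xi_3$.

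*The sets $K_\beta$ have no common point.* The constant $\xi_2$ lies in none of them, since $J_\beta(\xi_2)=J_0(\xi_2)>r$. For any other $u\in X$, the function $\psi\circ u$ is a non-zero element of $L^1(\Omega)$. Hence $\{\beta\in L^\infty(\Omega):J_\beta(u)>r\}$ is a non-empty weakly-star open half-space, and so it meets $Y$.

Proposition 2.3 now gives $\alpha\in Y$ such that $J_\alpha$ has at least two global minima in $X$, and therefore in $V$. $\triangle$

REMARK 4.1. - The use of the three constants $\xi_1,\xi_2,\xi_3$ and of the function $\psi-\psi(\xi_2)$ is taken from [8], where they serve to establish a strict minimax inequality.
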